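# Safe Output Feedback under Sub-Gaussian Uncertainty: No Universal Inflation of a Gaussian Model Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety certificates for systems with state estimation uncertainty model that uncertainty as Gaussian, as sub-Gaussian, or as confined to a convex set. For linear dynamics, a convex barrier function and inputs fixed in advance, these models are equivalent up to universal constants. We show that the equivalence fails under output feedback. For every horizon $H\ge 8$ and risk level $\alpha<1/4$, we construct a linear time-invariant system with a polyhedral safe set and bounded inputs. It can be kept safe with probability $1-\alpha$ under Gaussian initial uncertainty of standard deviation $H^{1/4}/9$. Yet under a certain $\sqrt2$-sub-Gaussian uncertainty with identity covariance, no controller keeps it safe with probability above $\alpha$. The state dimension is $\exp(O(H\ln H))$ for fixed $\alpha$. It follows that robust design over any convex confidence set can be conservative by an unbounded factor, and that the sub-Gaussian comparison theorem has no causal version with a universal constant. Conversely, for linear systems with convex constraints in any dimension, inflating the Gaussian model by $8\sqrt{H+1}$ suffices for the existence of a controller that retains its Conditional Value at Risk (CVaR) guarantee, up to any tolerance, under all $1$-sub-Gaussian laws.

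## I. Introduction

A probabilistic safety filter needs a model for the part of the state that its sensors have not revealed. A Gaussian model is convenient for estimation and simulation. A sub-Gaussian model is easier to justify, because it only limits the tails. A bounded convex set allows the tools of robust control to be used. A designer would like to know that this choice changes the tolerable uncertainty by at most a fixed safety factor.

Echigo et al. [1] pass from the first model to the second in order to avoid the third. Starting from a Gaussian belief, they show that the increment of a Control Barrier Function (CBF) is sub-Gaussian, and they bound its CVaR one step at a time without truncation. When the input is fixed and the barrier value is convex in the uncertainty, little can be lost by changing models. The safe realizations then form a convex set. Moreover, by the sub-Gaussian comparison theorem [2], a sub-Gaussian vector is no worse for any convex loss than a Gaussian vector inflated by a universal constant.

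Over a mission, however, the state is learned gradually and the controller must act before it has seen everything. We ask whether a fixed safety factor still suffices. It does not: in the worst case over linear systems, the required factor grows polynomially with the horizon.

*Related Works.* Probabilistic CBFs are developed in [3] and treated under estimation uncertainty in [1], [4]. Gaussian output-feedback designs include [5], [6], sub-Gaussian predictive control is studied in [7], [8], and [9] uses bounds on the estimation error. These works give sufficient conditions for particular controllers. We compare what the best controller can achieve under each model.

The closest results are in probability. Van Handel [2], building on Liu [10], proved the comparison theorem. Further proofs appear in [11], [12]; the latter shows that every $1$-sub-Gaussian $W$ can be coupled with a standard Gaussian $G$ so that $W=2\sqrt2\,\mathbb E[G\mid W]$. Hua, Song and Tudose [13] resolved Talagrand's convexity problem by showing that a vector dominated by $G$ in convex order is a sum of three standard Gaussian vectors. These couplings may use all of $W$ at once. A feedback controller needs a coupling that is causal in the sense of [14].

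Our counterexample borrows the idea of discarding most candidates after each round from lower bounds for online assignment [15] and from the survival games of online Ramsey theory [16]. Our upper bound uses Zadik's interpolation argument [17] and the information–estimation approach to comparison [12].

*Statement of Contributions.* For linear systems with convex barrier functions, we obtain three results.

1. We construct high-dimensional systems for which a Gaussian model must be inflated by order $H^{1/4}$ before its feasibility implies feasibility under sub-Gaussian uncertainty (Theorem 1).
2. We prove a dimension-free causal comparison theorem with a loss of order $H^{1/2}$, and use it to transfer CVaR guarantees (Theorems 2 and 3).
3. We deduce that convex truncation can lose a factor of order $H^{1/4}$ even for exactly Gaussian uncertainty, and that the theorems of [2], [13] fail causally (Corollaries 2 and 3).

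Section II states the problem, Section III proves the two bounds, and Section IV draws the consequences.

## II. Problem Setup

Write $[n]=\{1,\dots,n\}$ and $(a)_+=\max(a,0)$. The norm is Euclidean, and $G$ denotes a standard Gaussian vector. Consider the system

$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t+v_t,\qquad t\in[H].\tag{1}$$

**Assumption 1.** The initial state $x_1$ and the noises $d_t,v_t$ are known affine functions of a random vector $w\in\mathbb R^N$.

**Assumption 2.** The safe set is $\{x:h(x)\le0\}$, where $h$ is convex and Lipschitz. The input set $\mathcal U$ is nonempty, compact and convex.

A *controller* chooses $u_t\in\mathcal U$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. Its memory and computation are unrestricted. The mission is safe when

$$J:=\max_{t\in[H+1]}h(x_t)\le0 .$$

We use the risk measure [18]

$$\operatorname{CVaR}_\alpha(J)=\min_{\theta\in\mathbb R}\Big\{\theta+\tfrac1\alpha\,\mathbb E(J-\theta)_+\Big\},\tag{2}$$

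for which $\operatorname{CVaR}_\alpha(J)\le0$ implies $\mathbb P(J\le0)\ge1-\alpha$. A vector $W$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle\theta,W\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for all vectors $\theta$. Such a vector is centered.

**Problem 1.** Determine $\rho_H$, the infimum of the numbers $\rho>0$ with the following property. For every system satisfying Assumptions 1–2 and every $\alpha\in(0,1)$, if some controller has $\operatorname{CVaR}_\alpha(J)<0$ when $w=\rho G$, then under each $1$-sub-Gaussian law of $w$ some controller has $\mathbb P(J\le0)\ge1-\alpha$.

The second controller may be redesigned with full knowledge of the true law. A lower bound on $\rho_H$ is therefore a limit on what feedback can achieve.

## III. Proposed Approach

For the lower bound, we use linear constraints that force the inputs to behave like products of measurements. Under Gaussian uncertainty these products cancel in every test that the safe set applies. We then design a sub-Gaussian law under which they add up in one test, which is selected only after the controller has acted. For the upper bound, we generate Gaussian data online while limiting the information that they reveal about the true uncertainty.

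### A. A System That Tolerates Large Gaussian Uncertainty

Fix integers $m>H\ge8$ and put $K=m^5$. The set of *sites* is $\mathcal Z=[K]\times[m]^{H+1}$, with elements $z=(k,z_0,z_1,\dots,z_H)$. For $t\in[H]$, a *$t$-line* is a set of $m$ sites that differ only in $z_t$.

The uncertainty is $w=(w_1,\dots,w_H)$ with $w_t\in\mathbb R^{\mathcal Z}$, so $N=Hm^{H+6}$. At time $t$ the controller measures $w_t$. It then chooses a number $u_t(z,z')\in[-m^2,m^2]$ for each unordered pair of distinct sites on a common $t$-line. Thus $\mathcal U$ is a box whose dimension $n_u\le m^{H+7}$ does not depend on $t$.

A *selection* $P$ assigns a two-element set $P_{k,t}\subset[m]$ to each $(k,t)\in[K]\times[H]$. The sites surviving $t$ rounds are

$$\mathcal Z_t(P)=\{z:\ z_j\in P_{k,j}\text{ for }1\le j\le t\},\qquad \mathcal Z_0(P)=\mathcal Z .$$

The set $\mathcal Z_{t-1}(P)$ is a union of $t$-lines, and $\mathcal Z_H(P)$ has $V:=Km2^H$ elements. Let $\mathcal E_t(P)$ be the set of pairs in $\mathcal Z_H(P)$ that lie on a common $t$-line. It is a perfect matching of $\mathcal Z_H(P)$.

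For signs $s\in\{\pm1\}^{\mathcal Z}$, let $\bar u_t(\mathcal E,s)$ be the average of $s(z)s(z')u_t(z,z')$ over a set of pairs $\mathcal E$. For a $t$-line $\ell$, let $\bar u_t(\ell,s)$ be this average over all pairs in $\ell$, and let $\bar w_t(\ell,s)=\frac1m\sum_{z\in\ell}s(z)w_t(z)$. Define $h_0(w,u)$ as the maximum, over all $t,\ell,P,s$, of the affine functions

$$\bar w_t(\ell,s)-\bar u_t(\ell,s)-0.35,\tag{3}$$

$$\frac1H\sum_{t=1}^H\bar u_t(\mathcal E_t(P),s)-0.1 .\tag{4}$$

For all admissible inputs,

$$h_0(w,u)+0.05\le m^2+\|w\|.\tag{5}$$

**Lemma 1 (Product Feedback).** *Let $w=\sigma G$ with $0<\sigma\le H^{1/4}/9$, and let $u_t(z,z')$ be $w_t(z)w_t(z')$ clipped to $[-m^2,m^2]$. Then $\mathbb P(h_0>-0.05)\le2Ne^{-m/8}$.*

*Proof.* There are at most $N$ lines, and $\mathbb P(\chi^2_m>2m)\le(2/e)^{m/2}\le e^{-m/8}$. Outside an event of probability $Ne^{-m/8}$, every $t$-line therefore satisfies $\sum_{z\in\ell}w_t(z)^2\le2\sigma^2m$. In that case every product has magnitude at most $\sigma^2m\le m^2$, so no clipping occurs, and

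$$\bar u_t(\ell,s)=\frac{m^2\bar w_t(\ell,s)^2-\sum_{z\in\ell}w_t(z)^2}{m(m-1)}\ge\bar w_t(\ell,s)^2-\frac{2\sigma^2}{m-1}.$$

Since $a^2\ge a-1/4$ and $2\sigma^2/(m-1)\le0.05$, every function (3) is at most $-0.05$.

Now fix $P$ and $s$. Without clipping, the average in (4) is $\sigma^2$ times the mean of $HV/2$ terms $\pm gg'$, where $g,g'$ are standard normal. All these normal variables are distinct, because each $\mathcal E_t(P)$ is a matching. For $\theta^2\le1/2$ we have

$$\mathbb Ee^{\theta gg'}=(1-\theta^2)^{-1/2}\le e^{\theta^2}.$$

Chernoff's bound with $\theta=2/\sqrt H$ shows that the mean exceeds $4/\sqrt H$ with probability at most $e^{-2V}$.

Only the signs on $\mathcal Z_H(P)$ matter, so there are at most $m^{2KH}2^V$ tests. Since $2H\le2^H$, the logarithm of this number is at most $V(\ln m/m+\ln2)\le V$. Outside a further event of probability $e^{-V}\le Ne^{-m/8}$, every function (4) is thus at most $4/81-0.1<-0.05$. ∎

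### B. A Sub-Gaussian State That Defeats Every Controller

Draw the following objects independently:

- a uniformly random selection $P$;
- a uniform sign $\omega(z)$ for each site;
- a uniform sign $\varepsilon(\ell)$ for each line;
- a standard normal $g_t(z)$ for each $t$ and $z$.

With $\ell_t(z)$ denoting the $t$-line through $z$, set

$$W_t(z)=\begin{cases}\omega(z)\,\varepsilon(\ell_t(z))\,|g_t(z)|,&z\in\mathcal Z_{t-1}(P),\\ g_t(z),&\text{otherwise.}\end{cases}\tag{6}$$

**Lemma 2 (Near-Gaussianity).** *The vector $W$ is $\sqrt2$-sub-Gaussian and is a sum of three standard Gaussian vectors. Each block $W_t$ is standard Gaussian, and any seven coordinates of $W$ are independent. In particular, $W$ has identity covariance.*

*Proof.* Condition on $P$. Call a coordinate $(t,z)$ *active* if $z\in\mathcal Z_{t-1}(P)$. Regard it as an edge joining $z$ to $\ell_t(z)$ in a bipartite graph of sites and lines.

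The signs $\omega(z)\varepsilon(\ell)$ on the edges of a forest are independent and uniform, as one sees by removing leaves. Hence any set of coordinates whose active members form a forest consists of independent standard normal variables.

The edges of one block form disjoint stars, so $W_t$ is standard Gaussian. Two distinct lines share at most one site, and three axis-parallel lines cannot form a triangle. The graph therefore has no cycle shorter than eight, which gives the claim about seven coordinates.

Let $\mathcal I_2$ consist of the active $(t,z)$ with $z_t=\max P_{k,t}$, and let $\mathcal I_1$ contain all other coordinates. The set $\mathcal I_2$ is a forest, since each line meets at most one of its edges.

Orient an active edge $(t,z)\in\mathcal I_1$ from the line to the site if $z_t=\min P_{k,t}$, and from the site to the line if $z_t\notin P_{k,t}$. Each line has at most one outgoing edge. So does each site, since it is eliminated at most once. Any cycle must therefore be directed. But a $t$-line points to a site that survives round $t$, and that site can only point to a $t'$-line with $t'>t$. So there is no cycle.

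Thus $W$ is standard Gaussian on each of $\mathcal I_1$ and $\mathcal I_2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{\langle\theta,W\rangle}\mid P\big]\le\big(e^{2\|\theta_{\mathcal I_1}\|^2}e^{2\|\theta_{\mathcal I_2}\|^2}\big)^{1/2}=e^{\|\theta\|^2}.$$

Finally, take an independent standard Gaussian $Z$. For $j=1,2$, let $G^j$ equal $W$ on $\mathcal I_j$ and $Z$ elsewhere, and let $G^3=-Z$. Each $G^j$ is standard Gaussian, and $W=G^1+G^2+G^3$. The laws and bounds obtained do not depend on $P$, so they also hold unconditionally. ∎

**Lemma 3 (Forced Violation).** *Let $w=aW$ with $a\ge1$. Suppose that each $u_t\in\mathcal U$ is a function of $w_1,\dots,w_t$ and an independent seed. Then $\mathbb P(h_0\le0.05)\le2Ne^{-m/250}$.*

*Proof.* Let $\mathcal F_t$ be generated by $\omega,\varepsilon,g$, the seed, and the sets $P_{k,j}$ with $j<t$. By (6), $u_t$ is $\mathcal F_t$-measurable. So is the event

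$$\mathcal B_t=\{\bar u_t(\ell,\omega)\ge0.3\text{ for every }t\text{-line }\ell\subset\mathcal Z_{t-1}(P)\}.$$

Condition on $\mathcal F_t$. The quantity $\bar u_t(\mathcal E_t(P),\omega)$ is the mean of $K$ averages, one for each $k$. The $k$th average lies in $[-m^2,m^2]$ and depends only on $P_{k,t},\dots,P_{k,H}$, so the $K$ averages are independent.

Among the $t$-lines in $\mathcal Z_{t-1}(P)$ with index $k$, each is equally likely to contain a pair of $\mathcal E_t(P)$. Given that it does, the pair is uniform on that line. On $\mathcal B_t$, each of the $K$ averages therefore has conditional mean at least $0.3$. Hoeffding's inequality gives

$$\mathbb P\big(\mathcal B_t,\ \bar u_t(\mathcal E_t(P),\omega)<0.2\big)\le e^{-K/(200m^4)}=e^{-m/200}.\tag{7}$$

The average of $|g_t(z)|$ over a $t$-line has mean $\sqrt{2/\pi}>0.79$ and is $m^{-1/2}$-Lipschitz in $g$. By Gaussian concentration, all these averages are at least $0.7$ outside an event of probability $Ne^{-m/250}$.

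Suppose that this holds and that $h_0\le0.05$. For a $t$-line $\ell\subset\mathcal Z_{t-1}(P)$, use (3) with $s=\varepsilon(\ell)\omega$. Then $\bar w_t(\ell,s)\ge0.7$, and so

$$\bar u_t(\ell,\omega)=\bar u_t(\ell,s)\ge0.7-0.4=0.3 .$$

Hence every $\mathcal B_t$ occurs. On the other hand, (4) with the true selection $P$ and $s=\omega$ forces $\bar u_t(\mathcal E_t(P),\omega)\le0.15$ for some $t$. By (7), the total probability is at most $Ne^{-m/250}+He^{-m/200}$. ∎

We can now state the main result.

**Theorem 1 (Separation of Gaussian and Sub-Gaussian Safety).** *For every $H\ge8$ and $\alpha\in(0,1/4)$, there is a system (1) with uncertainty only in its initial state, a polyhedral safe set, a box $\mathcal U$, and state dimension*

$$n_x\le\exp\big(O(H\ln(H+\ln(1/\alpha)))\big),$$

*that satisfies Assumptions 1–2 and has the following properties.*

*(i) One controller achieves $\operatorname{CVaR}_\alpha(J)\le-1/40$ when $w=\sigma G$, for every $0<\sigma\le H^{1/4}/9$.*

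*(ii) Every controller has $\mathbb P(J\le1/20)\le\alpha$ when $w=aW$, for every $a\ge1$, where $W$ is the vector of Lemma 2.*

*Proof.* Let $\bar\sigma=H^{1/4}/9$ and $m=\lceil C_0(H\ln H+\ln(1/\alpha))\rceil$. Since $N=Hm^{H+6}$, a sufficiently large universal $C_0$ ensures

$$2Ne^{-m/250}\le\alpha,\qquad\big(m^2+\bar\sigma\sqrt N\big)\big(2Ne^{-m/8}\big)^{1/2}\le\alpha/80 .\tag{8}$$

Take the state $x=(p,q,\tau,1)$ with $x_1=(w,0,H,1)$. At each step, the $H$ blocks of $p$ are shifted cyclically, the input enters the shift register $q\in\mathbb R^{Hn_u}$, and the last coordinate is subtracted from $\tau$. The sensor reads the first block of $p$.

This system is linear and time-invariant, with $y_t=w_t$ and $x_{H+1}=(w,u,0,1)$. Its dimension is $N+Hn_u+2\le m^{H+9}$. Put

$$h(x)=h_0(p,q)-\Lambda\tau,$$

where $\Lambda>0$ is so large that $\mathbb E(m^2+\bar\sigma\|G\|-\Lambda)_+\le\alpha/80$. This is a maximum of finitely many affine functions.

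Since $J\ge h_0(w,u)$, part (ii) follows from Lemma 3 and (8).

For (i), use the controller of Lemma 1. At times $t\le H$ we have $\tau\ge1$, so (5) gives

$$(J+0.05)_+\le(h_0(w,u)+0.05)_++(m^2+\|w\|-\Lambda)_+ .$$

The first term has mean at most $\alpha/80$ by (5), Lemma 1, the Cauchy–Schwarz inequality and (8). The second has mean at most $\alpha/80$ by the choice of $\Lambda$. Taking $\theta=-0.05$ in (2) proves (i). ∎

**Remark 1 (Bounded Uncertainty).** The proof of Lemma 3 also applies to the vector of signs of $W$. That vector is $\{\pm1\}$-valued, has identity covariance, and is $\sqrt2$-sub-Gaussian by the same two-forest argument. The failure is therefore not caused by unbounded support.

**Remark 2 (Role of the Sensor).** Suppose that $H^{1/4}\ge27$ and that the entire initial state is measured at $t=1$. The controller can then sample $G^1,G^2,G^3$ given $W$ and average the product feedbacks for $3G^1,3G^2,3G^3$. By convexity, this is safe with probability at least $1-3\alpha$. The obstruction comes from learning the state gradually.

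### C. Causal Gaussian Couplings

Let $W=(W_1,\dots,W_T)$ now be any random vector split into blocks. A coupled vector $G=(G_1,\dots,G_T)$ with the same block sizes is *causal* if, for each $t$, $G_{\le t}$ is conditionally independent of $W$ given $W_{\le t}$.

We need two standard facts. The first is entropy contraction [19, Ch. 5]. If $\gamma$ is the standard Gaussian law, $Z\sim\gamma$ is independent of $X$, and $\beta\in[0,1]$, then relative entropy satisfies

$$D\big(\operatorname{law}(\beta X+\sqrt{1-\beta^2}Z)\,\|\,\gamma\big)\le\beta^2D(\operatorname{law}(X)\,\|\,\gamma).\tag{9}$$

For the second, let $\lambda$ be a finite-valued random vector, let $S$ be side information, and let $Y_r=r\lambda+Z$ with $Z\sim\gamma$ independent of everything else. Define the estimation error and the mutual information

$$e_S(r)=\mathbb E\|\lambda-\mathbb E[\lambda\mid S,Y_r]\|^2,\qquad i_S(r)=I(\lambda;Y_r\mid S).$$

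The function $e_S$ is nonincreasing, and $i_S(r)=\int_0^r r'e_S(r')\,dr'$ by [20]. Tonelli's theorem gives

$$M(\lambda\mid S):=\int_0^\infty e_S(r)\,dr=\int_0^\infty\frac{i_S(r)}{r^2}\,dr .\tag{10}$$

This is finite because $i_S$ is bounded and is $O(r^2)$ near zero. We omit $S$ when it is constant.

Without side information, the next lemma is the known information–estimation route to the comparison theorem [12], and the interpolation in part (a) is Zadik's [17]. We include a proof because we need the conditional form.

**Lemma 4 (Correlation Bounds).**

*(a) The supremum of $\mathbb E\langle\Gamma,\lambda\rangle$, over couplings of $(\lambda,S)$ with a standard Gaussian $\Gamma$ independent of $S$, is at least $M(\lambda\mid S)/2$.*

*(b) Every $1$-sub-Gaussian $X$ coupled with $\lambda$ satisfies $\mathbb E\langle X,\lambda\rangle\le\sqrt2\,M(\lambda)$.*

*Proof.* (a) Consider all $U$ coupled with $(\lambda,S,Z)$ such that $(U,S)$ has the law of $(\lambda,S)$. Put

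$$f_r(U)=\mathbb E\langle U,Z\rangle-\tfrac r2\mathbb E\|U-\lambda\|^2=\mathbb E\langle U,Y_r\rangle-r\,\mathbb E\|\lambda\|^2$$

and $\Psi(r)=\sup_Uf_r(U)$. Then $\Psi(r)\ge f_r(\lambda)=0$, and $\Psi(0)$ is the supremum in the statement.

Redrawing $U$ from its conditional law given $(S,Y_r)$ preserves both the law of $(U,S)$ and the value $f_r(U)$. The redrawn $U$ is a randomized estimator based on $(S,Y_r)$, so $\mathbb E\|U-\lambda\|^2\ge e_S(r)$. For $0\le r'<r$, evaluating $f_{r'}$ at such $U$ yields

$$\Psi(r')\ge\Psi(r)+\tfrac12(r-r')\,e_S(r).$$

Summing over successively finer partitions of larger intervals gives $\Psi(0)\ge M(\lambda\mid S)/2$.

(b) Observe $\tau\lambda+B_\tau$ for $\tau\le r^2$, where $B$ is a Brownian motion independent of $(X,\lambda)$. The endpoint is a sufficient statistic equivalent to $Y_r$. Let $X_r,\lambda_r$ be the conditional means of $X,\lambda$. They are martingales in $r$.

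For any law $Q$ and vector $\theta$, the entropy variational inequality gives

$$\langle\theta,\mathbb E_QX\rangle-\|\theta\|^2/2\le D(Q\,\|\operatorname{law}(X)).$$

Apply this to the posterior law with $\theta=X_r$, and use data processing. The result is $b(r):=\mathbb E\|X_r\|^2\le2i(r)$.

Fix $q>1$. For $j\in\mathbb Z$, write $r_j=q^j$, $b_j=b(r_j)$ and $e_j=e(r_j)$. In $L^2$, $X_r\to0$ as $r\to0$ and $\lambda_r\to\lambda$ as $r\to\infty$. Orthogonality of martingale increments and the Cauchy–Schwarz inequality give

$$\mathbb E\langle X,\lambda\rangle\le\Big(\sum_j\frac{b_{j+1}-b_j}{r_{j+1}}\Big)^{1/2}\Big(\sum_jr_{j+1}(e_j-e_{j+1})\Big)^{1/2}.$$

By summation by parts, monotonicity and (10), the two sums are respectively

$$\sum_jb_j\big(r_j^{-1}-r_{j+1}^{-1}\big)\le2M(\lambda),\qquad q\sum_je_j(r_j-r_{j-1})\le qM(\lambda).$$

Letting $q\downarrow1$ completes the proof. ∎

**Theorem 2 (Causal Sub-Gaussian Comparison).** *Suppose that each of $W_1,\dots,W_T$ is $1$-sub-Gaussian, with arbitrary dimensions and arbitrary dependence. Then there is a causal standard Gaussian vector $G$ such that*

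$$W=8\sqrt T\;\mathbb E[G\mid W].$$

*Proof.* Set $\beta=T^{-1/2}$. We draw each $G_t$ from a kernel depending on $(W_{\le t},G_{<t})$, which ensures causality. We maintain that $G_{\le t}$ is standard Gaussian and that

$$M(\lambda\mid G_{\le t})\ge(1-\beta^2)^tM(\lambda)\tag{11}$$

for every finite-valued function $\lambda$ of $W$, in any dimension. Both statements are trivial at $t=0$.

*Matching the next block.* Put $S=G_{<t}$. Consider all couplings of $(W_{\le t},S)$ with a standard Gaussian $\Gamma$ of the dimension of $W_t$ that is independent of $S$. Let $\mathcal K\subset L^2$ be the set of the resulting conditional means $\mathbb E[\Gamma\mid W_{\le t}]$. It is bounded, convex, and contains zero.

The set $\mathcal K$ is also closed. Indeed, these couplings have fixed marginals for $(W_{\le t},S)$ and $(S,\Gamma)$, so they form a weakly compact set. On this set, $\mathbb E\langle\Gamma,\psi(W_{\le t})\rangle$ is continuous for every bounded continuous $\psi$, and these expectations determine the conditional mean.

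For finite-valued $\lambda=\lambda(W_{\le t})$, any coupling in Lemma 4(a) extends to $W_{\le t}$ by drawing $\Gamma$ given $(\lambda,S)$. Lemma 4 and (11) then give

$$\sup_{\mu\in\mathcal K}\mathbb E\langle\mu,\lambda\rangle\ge\frac{(1-1/T)^{t-1}}2M(\lambda)\ge\frac{\sqrt2}8M(\lambda)\ge\frac18\,\mathbb E\langle W_t,\lambda\rangle .$$

Here we used $(1-1/T)^{t-1}\ge\exp(-1)>\sqrt2/4$. Finite-valued functions are dense in $L^2$, so the separation theorem shows that $W_t/8\in\mathcal K$.

Draw a corresponding $\Gamma$ given $(W_{\le t},S)$, and set

$$G_t=\beta\Gamma+\sqrt{1-\beta^2}\,Z',$$

where $Z'$ is a fresh standard Gaussian. Then $G_{\le t}$ is standard Gaussian and $\mathbb E[G_t\mid W]=\beta W_t/8$.

*Preserving the invariant.* Fix a finite-valued $\lambda(W)$ and $r>0$. Both $\Gamma$ and $G_t$ are standard Gaussian given $S$. Applying (9) conditionally on $(S,Y_r)$, followed by data processing, gives

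$$I(G_t;Y_r\mid S)\le\beta^2I(\Gamma;Y_r\mid S)\le\beta^2I(\lambda;Y_r\mid S).$$

Since $Y_r$ is independent of $(S,G_t)$ given $\lambda$, the chain rule yields

$$I(\lambda;Y_r\mid S,G_t)=I(\lambda;Y_r\mid S)-I(G_t;Y_r\mid S)\ge(1-\beta^2)I(\lambda;Y_r\mid S).$$

Integrating against $r^{-2}dr$ proves (11) at step $t$. ∎

**Remark 3.** Under its blockwise assumption, Theorem 2 has the optimal order. If all $W_t$ equal one uniform sign and $W=\rho\,\mathbb E[G\mid W]$, then $T^2/\rho^2\le\operatorname{Var}(\sum_tG_t)=T$. This example is not jointly sub-Gaussian with a bounded parameter, so it gives no growing lower bound on $\rho_H$.

### D. Transfer of CVaR Guarantees

We first put (1) in block form. Subtracting the known effect of past inputs from $y_t$ leaves an affine function of $w$ and loses no information. Applying Gram–Schmidt to the linear parts gives orthonormal coordinates $w=(w_1,\dots,w_{H+1})$ in which the first $t$ measurements reveal exactly $w_{\le t}$. Blocks may be empty, and the last block is never observed.

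Controllers are then exactly the maps $u_t=\pi_t(w_{\le t})$, possibly with a seed. The function $J(w,u)$ is convex and Lipschitz. The change of coordinates preserves both standard Gaussianity and the sub-Gaussian parameter.

**Lemma 5 (Averaging a Controller).** *Suppose that $W=\rho\,\mathbb E[G\mid W]$ for a causal standard Gaussian $G$. For each controller $\pi$, there is a deterministic controller $\pi'$ such that, for all $\theta\in\mathbb R$,*

$$\mathbb E\big(J(W,\pi'(W))-\theta\big)_+\le\mathbb E\big(J(\rho G,\pi(\rho G))-\theta\big)_+ .$$

*Proof.* Set $\pi'_t=\mathbb E[\pi_t(\rho G_{\le t})\mid W]$. It takes values in $\mathcal U$ by convexity, and depends only on $W_{\le t}$ by causality. Since $(W,\pi')=\mathbb E[(\rho G,\pi)\mid W]$, the claim is Jensen's inequality. ∎

**Theorem 3 (Dimension-Free Transfer).** *Under Assumptions 1–2, suppose that a controller has $\operatorname{CVaR}_\alpha(J)=c$ when $w=8\sqrt{H+1}\,G$. For every $\delta>0$, there is a single deterministic controller with $\operatorname{CVaR}_\alpha(J)\le c+\delta$ under all $1$-sub-Gaussian laws of $w$.*

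*Proof.* Let $\theta$ attain (2) for the given controller. Let $\mathcal P$ be the set of $1$-sub-Gaussian laws on $\mathbb R^N$, which is convex and weakly compact. Let $\Pi$ be the convex set of deterministic controllers that are continuous in $w$. Define

$$F(Q,\pi)=\mathbb E_Q\big(J(w,\pi(w))-\theta\big)_+ .$$

For fixed $Q$, a measurable feedback map can be approximated in $L^1(Q)$ by continuous maps of the same variables and then projected onto $\mathcal U$. Theorem 2 and Lemma 5 therefore give $\inf_{\pi\in\Pi}F(Q,\pi)\le\alpha(c-\theta)$ for every $Q\in\mathcal P$.

The function $F$ is convex in $\pi$ and affine in $Q$. It is weakly continuous on $\mathcal P$, since the integrand is continuous with linear growth and second moments are uniformly bounded. For such a function on a compact convex $\mathcal P$, Fan's minimax theorem [21] states that

$$\inf_{\pi\in\Pi}\sup_{Q\in\mathcal P}F(Q,\pi)=\sup_{Q\in\mathcal P}\inf_{\pi\in\Pi}F(Q,\pi).$$

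Choose $\pi$ within $\alpha\delta$ of the infimum and apply (2). ∎

## IV. Comparison of the Uncertainty Models

Our comparison is analytic, as the system of Theorem 1 is far too large to simulate.

**Corollary 1 (Required Inflation).** *For $H\ge8$,*

$$\frac{H^{1/4}}{13}\le\rho_H\le8\sqrt{H+1}.$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, drive the system of Theorem 1 by $\sqrt2\,w$. Part (i) applies to $w=\rho G$ for every $\rho\le H^{1/4}/(9\sqrt2)$. Part (ii) applies to the $1$-sub-Gaussian vector $w=W/\sqrt2$. ∎

For fixed $\alpha$, the lower bound is $\Omega\big((\ln n_x/\ln\ln n_x)^{1/4}\big)$ along this family of systems.

The next consequence concerns uncertainty that really is Gaussian. A *convex truncation design* consists of a convex Borel set $\mathcal D$ with $\mathbb P(w\in\mathcal D)\ge3/4$ and a deterministic controller that is safe for every $w\in\mathcal D$. The set may have any shape and may be optimized together with a nonlinear controller.

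**Corollary 2 (Cost of Convex Truncation).** *Consider the system of Theorem 1 with $w=\sigma G$. A controller that is safe with probability $1-\alpha$ exists for all $0<\sigma\le H^{1/4}/9$. No convex truncation design exists for any $\sigma\ge3$.*

*Proof.* The first claim is Theorem 1(i). By Lemma 2, $(\sigma/3)W$ is the average of three vectors distributed as $\sigma G$. All three lie in $\mathcal D$ with probability at least $1/4$, and their average then does too. A controller safe on $\mathcal D$ would contradict Theorem 1(ii). ∎

This gives a worst-case reason to avoid truncation, as [1] sets out to do. Theorem 1 shows that a design which retains only the sub-Gaussian parameter of $w$ suffers a loss of the same order on this system.

**Corollary 3 (Failure of Causal Comparison).** *Let $W$ be the $\sqrt2$-sub-Gaussian vector of Theorem 1. If $W=\rho\,\mathbb E[G\mid W]$ for a causal standard Gaussian $G$ and $\rho>0$, then $\rho>H^{1/4}/9$. Although $W$ is a sum of three standard Gaussian vectors, any representation as a sum of causal ones needs more than $H^{1/4}/9$ terms.*

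*Proof.* If $\rho\le H^{1/4}/9$, then Lemma 5 and Theorem 1(i) give a controller with negative CVaR under $W$. This contradicts part (ii). If $W$ is a sum of $k$ causal standard Gaussian vectors, choosing one of them uniformly at random gives a causal coupling with $\rho=k$. ∎

Table I summarizes the comparison. Its first two rows follow from Lemma 5 and the coupling of [12], applied to the whole vector or separately to each independent block.

| Information pattern | Required Gaussian inflation |
|---|---|
| Inputs fixed in advance | at most $2\sqrt2$ |
| Independent blocks $w_t$, as with fully observed independent disturbances | at most $2\sqrt2$ |
| General output feedback | between $H^{1/4}/13$ and $8\sqrt{H+1}$ |

*Table I. Worst-case inflation that covers $1$-sub-Gaussian uncertainty under Assumptions 1–2.*

## V. Conclusion

Gaussian, sub-Gaussian and convex bounded descriptions of state uncertainty are not interchangeable under output feedback, even for linear systems with polyhedral constraints. No universal inflation makes Gaussian feasibility imply sub-Gaussian feasibility, while an inflation of order $\sqrt H$ suffices for CVaR guarantees in every dimension.

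The exponents $1/4$ and $1/2$ do not match, and we have not determined the true growth of $\rho_H$. The lower bound uses very large systems, and the upper bound is an existence result without an efficient algorithm. It also remains open whether a constant suffices when $w$ has independent scalar coordinates, or when it is a centered $1$-Lipschitz image of a Gaussian vector, the structure that arises in [1].
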